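\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\cL}{\mathcal{L}}

\title{\textbf{A Pathwise Proof of the Limit Theorems for Tempered Linear Processes with a Critical Filter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
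Consider the linear processes
\[
 X_{N,n}=\sum_{j\ge1}\e^{-\lambda_Nj}\frac{\ell(j)}{j}\varepsilon_{n-j},
 \qquad 0<\lambda_N\to0,
\]
with $\ell$ positive and slowly varying, and with centered i.i.d.\ innovations attracted to an $\alpha$-stable law, $1<\alpha\le2$. Yu (2026) showed that their normalized partial sums converge to a stable L\'evy motion in the $M_1$ topology. When $N\lambda_N$ has a finite limit, Yu also found a second-order limit in finite-dimensional distributions, which is functional if $\alpha=2$ and a moment of order greater than two is finite. We give a short proof of these results. The partial-sum process is a weighted sum of time shifts of a single random walk. A first-moment bound removes the long shifts, and the limits are then read off from the paths of the walk. For $\alpha=2$, the argument gives the first-order functional limit in the whole domain of attraction of the normal law.
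\end{abstract}

\section{Introduction}\label{sec:intro}

For a linear process $X_n=\sum_ja_j\varepsilon_{n-j}$ with heavy-tailed innovations, it is natural to ask when the partial sums inherit the L\'evy limit of the innovations. With summable coefficients, the question has been studied since Astrauskas \cite{Astrauskas} and Davis and Resnick \cite{DavisResnick}. Avram and Taqqu \cite{AvramTaqqu} showed that the $J_1$ topology is too strong for this problem, and proved $M_1$ convergence for a class of nonnegative filters. Their result was improved by Louhichi and Rio \cite{LouhichiRio}, using association; see also Balan, Jakubowski and Louhichi \cite{BJL}.

Summability is not necessary. Wang, Lin and Gulati \cite{WLG} obtained Brownian limits for certain non-summable filters. Xu \cite{Xu} obtained finite-dimensional convergence to a stable L\'evy motion for the critical filter $a_j=\ell(j)/j$, with $\ell$ slowly varying. Following the work of Sabzikar and Surgailis \cite{SS} on exponentially tempered power-law filters, Yu \cite{Yu} treated the tempered critical filter. That paper determines the normalization, proves a functional limit theorem, and identifies a second-order limit.

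The purpose of this paper is to give a simpler proof of the three theorems of \cite{Yu}. We begin with the setting.

\begin{assumption}[Innovations]\label{ass:innov}
The variables $\varepsilon_j$, $j\in\Z$, are i.i.d.\ with mean zero. Write $V(x)=\E[\varepsilon_0^2\1_{\{|\varepsilon_0|\le x\}}]$. The norming constants satisfy $0<B_N\to\infty$, and one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $1<\alpha<2$. For a slowly varying $h$ and constants $p_\pm\ge0$ with sum one, $\Pp(\pm\varepsilon_0>x)\sim p_\pm x^{-\alpha}h(x)$ and $NB_N^{-\alpha}h(B_N)\to1$.
\item $\alpha=2$. The function $V$ is slowly varying and $NB_N^{-2}V(B_N)\to1$.
\end{enumerate}
\end{assumption}

Let $(W_k)_{k\in\Z}$ be the two-sided random walk with $W_0=0$ and $W_k-W_{k-1}=\varepsilon_k$, and put
\[
 U_N(t)=W_{\floor{Nt}}/B_N,\qquad t\in\R.
\]
The invariance principle of Skorokhod \cite{Skorokhod} for i.i.d.\ sums states that, for every $T>0$,
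\begin{equation}\label{eq:iid}
 U_N\Rightarrow Z_\alpha\quad\text{in }(D[0,T],J_1).
\end{equation}
Here $Z_\alpha$ is a centered $\alpha$-stable L\'evy motion, and $Z_2$ is Brownian motion. As in \cite{Yu}, this relation defines $Z_\alpha$. We extend $Z_\alpha$ to a c\`adl\`ag process on $\R$ with stationary independent increments, and let $M_\alpha$ be the stable random measure with $M_\alpha((a,b])=Z_\alpha(b)-Z_\alpha(a)$.

\begin{assumption}[Filter and tempering]\label{ass:filter}
The function $\ell$ on $[1,\infty)$ is positive, measurable, locally bounded and slowly varying. The tempering parameters satisfy $0<\lambda_N\to0$.
\end{assumption}

Set
\[
 a_j=\frac{\ell(j)}j,\qquad b_{N,j}=\e^{-\lambda_Nj}a_j,\qquad
 L(x)=\sum_{1\le j\le x}a_j,\qquad Q_N(c)=\sum_{1\le j\le cN}b_{N,j},
\]
and $Q_N=Q_N(1)$. The linear process and its partial sums are
\[
 X_{N,n}=\sum_{j\ge1}b_{N,j}\varepsilon_{n-j},\qquad
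 S_N(t)=\sum_{n=1}^{\floor{Nt}}X_{N,n}.
\]
Polygonal interpolation always refers to the grid $N^{-1}\Z$.

\begin{theorem}[Normalization]\label{thm:scale}
Under Assumption~\ref{ass:filter}, for every $c>0$,
\[
 Q_N(c)\sim L(N\wedge\lambda_N^{-1}).
\]
In particular, $Q_N(c)/Q_N\to1$. Also $Q_N\sim L(N)$ if $N\lambda_N$ is bounded, and $Q_N\sim L(1/\lambda_N)$ if $N\lambda_N\to\infty$.
\end{theorem}

\begin{theorem}[First-order limit]\label{thm:first}
Under Assumptions~\ref{ass:innov} and~\ref{ass:filter}, for every $T>0$,
\[
 \frac{S_N}{B_NQ_N}\Rightarrow Z_\alpha
\]
in finite-dimensional distributions and in $(D[0,T],M_1)$. If $\alpha=2$, the convergence also holds in $(D[0,T],J_1)$ and, after polygonal interpolation, in $C[0,T]$.
\end{theorem}

To describe the next term, define for $\lambda\ge0$, $x>0$, $t\ge0$ and $y\in\R$
\begin{gather*}
 G_\lambda(x)=\log x+\int_0^x\frac{\e^{-\lambda s}-1}{s}\dd s,\\
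 K_\lambda(t,y)=G_\lambda(t-y)\1_{\{y<t\}}-G_\lambda(-y)\1_{\{y<0\}},\qquad
 \cL_{\alpha,\lambda}(t)=\int_\R K_\lambda(t,y)\,M_\alpha(\mathrm dy).
\end{gather*}

\begin{theorem}[Second-order limit]\label{thm:second}
Suppose that Assumptions~\ref{ass:innov} and~\ref{ass:filter} hold and that $N\lambda_N\to\lambda\in[0,\infty)$. Then
\[
 R_N(t):=\frac{S_N(t)-L(N)W_{\floor{Nt}}}{B_N\ell(N)},\qquad t\ge0,
\]
converges to $\cL_{\alpha,\lambda}$ in finite-dimensional distributions. If in addition $\alpha=2$ and $\E|\varepsilon_0|^p<\infty$ for some $p>2$, then $\cL_{2,\lambda}$ has a continuous version, and the polygonal interpolations of $R_N$ converge weakly to it in $C[0,T]$ for every $T>0$.
\end{theorem}

\begin{remark}[Scope]
These statements contain Theorems 1.4, 1.5 and 1.9 of \cite{Yu}. Three hypotheses made there turn out to be unnecessary: the divergence of $L$, the existence of $\lim N\lambda_N$ in the first two theorems, and the moment of order greater than two in the Gaussian case of Theorem~\ref{thm:first}. We do not revisit the remarks in \cite{Yu} on the failure of $J_1$ convergence and on further properties of $\cL_{\alpha,\lambda}$.
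\end{remark}

The proof in \cite{Yu} collects the coefficient of each innovation. It obtains finite-dimensional limits from characteristic functions and integral estimates on these coefficients. For the $M_1$ limit it separates large from small innovations, using point processes and a maximal inequality for demimartingales. For the second-order functional limit it verifies a moment criterion for tightness.

We instead collect the terms with a given lag $j$. Interchanging two sums gives
\begin{equation}\label{eq:shift}
 \frac{S_N(t)}{B_N}=\sum_{j\ge1}b_{N,j}\Delta_{N,j}(t),\qquad
 \Delta_{N,j}(t):=U_N(t-j/N)-U_N(-j/N).
\end{equation}
The series converges uniformly on bounded intervals, almost surely and in mean, because $\sum_jb_{N,j}<\infty$. Its tail is bounded by the triangle inequality and a first-moment estimate. What remains depends only on the path of $U_N$ over a bounded interval, so that \eqref{eq:iid} applies directly. None of the tools listed above is needed, and the first-order proof does not distinguish between tempering regimes.

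Identity \eqref{eq:shift} is classical for moving averages. Yu uses it for part of the filter, to handle the small innovations and the Gaussian case \cite[Sections 3.3--3.4]{Yu}. Deducing limits of weighted sums from the invariance principle for the summands is also an established method; see Kasahara and Maejima \cite{KM}. Our Lemma~\ref{lem:average} on averages of shifts is close to \cite[Proposition 3.4]{BBF}, which treats one fixed path with uniform weights and builds on \cite{KPP}. Related results for L\'evy-driven convolutions are in \cite{PR}. We need varying paths and general weights, and give a direct proof.

Section~\ref{sec:prelim} proves Theorem~\ref{thm:scale} and three lemmas. Theorems~\ref{thm:first} and~\ref{thm:second} are proved in Sections~\ref{sec:first} and~\ref{sec:second}.

\section{Preliminaries and technical lemmas}\label{sec:prelim}

We write $\|x\|_T=\sup_{0\le t\le T}|x(t)|$. The constant $C$ may change from line to line. It never depends on $N$, on a lag, or on a truncation level.

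\subsection{Slow variation and the normalization}

We use two standard facts \cite[Theorems 1.2.1 and 1.5.11]{BGT}. The uniform convergence theorem says that $\ell(ux)/\ell(x)\to1$ locally uniformly in $u>0$ as $x\to\infty$. Karamata's theorem says that, for positive $f$ regularly varying with index $\rho$,
\begin{equation}\label{eq:karamata}
 \sum_{j\le x}\frac{f(j)}j\sim\frac{f(x)}\rho\quad(\rho>0),\qquad
 \sum_{j>x}\frac{f(j)}j\sim\int_x^\infty\frac{f(u)}u\dd u\sim\frac{f(x)}{|\rho|}\quad(\rho<0).
\end{equation}
The first fact gives $L(x)-L(x/c)\sim\ell(x)\log c$ for each $c>1$. Since $c$ can be arbitrarily large, $\ell(x)=o(L(x))$. The same relation then shows that $L$ is slowly varying.

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Put $r=N\wedge\lambda_N^{-1}$, so that $r\to\infty$, and let $0<\delta\le c$. If $j\le\delta r$, then $j\le cN$ and $\lambda_Nj\le\delta$. If $j\le cN$, then $j/r\le c+\lambda_Nj$, and so $\e^{-\lambda_Nj}\le\e^c\e^{-j/r}\le\e^cr/j$. Therefore
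\[
 \e^{-\delta}L(\delta r)\le Q_N(c)\le L(r)+\e^cr\sum_{j>r}\frac{\ell(j)}{j^2}.
\]
By \eqref{eq:karamata}, the last term is asymptotic to $\e^c\ell(r)=o(L(r))$. Divide by $L(r)$, let $N\to\infty$, and then let $\delta\downarrow0$. The remaining assertions follow from the slow variation of $L$.
\end{proof}

\subsection{First moments and long lags}

Under Assumption~\ref{ass:innov}, the sequence $B_n$ is regularly varying with index $1/\alpha$, the function $V$ is regularly varying with index $2-\alpha$, and $nV(B_n)\le CB_n^2$; see \cite[Section XVII.5]{Feller}.

\begin{lemma}[First moments]\label{lem:moment}
For all $n\ge1$ and all constants $c_1,\dots,c_n\in[-1,1]$,
\[
 \E\Big|\sum_{j=1}^nc_j\varepsilon_j\Big|\le CB_n .
\]
\end{lemma}

\begin{proof}
Split each $\varepsilon_j$ according to whether $|\varepsilon_j|\le B_n$, and center both parts. The left side is then at most
\[
 \sqrt{nV(B_n)}+2n\,\E\big[|\varepsilon_0|\1_{\{|\varepsilon_0|>B_n\}}\big].
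\]
By Fubini's theorem and \eqref{eq:karamata},
\[
 \E\big[|\varepsilon_0|\1_{\{|\varepsilon_0|>x\}}\big]
 \le\E\frac{\varepsilon_0^2}{|\varepsilon_0|\vee x}
 =\int_x^\infty\frac{V(u)}{u^2}\dd u\sim\frac{V(x)}{(\alpha-1)x}.
\]
Take $x=B_n$ and use $nV(B_n)\le CB_n^2$.
\end{proof}

\begin{lemma}[Long lags]\label{lem:long}
There is an $m_0$ such that, for all integers $m\ge m_0$ and $N\ge1$, and all $T>0$,
\[
 \E\Big\|\sum_{j>m}b_{N,j}\Delta_{N,j}\Big\|_T
 \le CT\,\e^{-\lambda_Nm}\ell(m)\,\frac{NB_m}{mB_N}.
\]
\end{lemma}

\begin{proof}
Since $B_N\Delta_{N,j}(t)=\sum_{n=1}^{\floor{Nt}}\varepsilon_{n-j}$, the triangle inequality and stationarity bound the left side by
\[
 \frac{NT}{B_N}\,\E\Big|\sum_{j>m}b_{N,j}\varepsilon_{-j}\Big|.
\]
Put $f(n)=\ell(n)B_n/n$, so that $f(2n)/f(n)\to2^{1/\alpha-1}<1$. Choose $\theta<1$ and $m_0$ such that, for $n\ge m_0$, we have $f(2n)\le\theta f(n)$ and $\ell(j)\le2\ell(n)$ for $n<j\le2n$. If $n\ge m$, the coefficients in the block $n<j\le2n$ are at most $2\e^{-\lambda_Nm}\ell(n)/n$. By Lemma~\ref{lem:moment}, this block contributes at most $C\e^{-\lambda_Nm}f(n)$ to the last expectation. Summing over $n=m,2m,4m,\dots$ gives $C\e^{-\lambda_Nm}f(m)/(1-\theta)$, as required.
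\end{proof}

\subsection{Averages of shifted paths}\label{sec:paths}

We recall the topologies from \cite[Chapter 12]{Whitt}. On a compact interval, $x_N\to x$ in $J_1$ means that there are increasing homeomorphisms $\tau_N$ of the interval such that $\tau_N-\mathrm{id}$ and $x_N-x\circ\tau_N$ tend to zero uniformly. In that case the $x_N$ are uniformly bounded, and $x_N(u_N)\to x(u)$ whenever $u_N\to u$ and $x$ is continuous at $u$.

The completed graph of a c\`adl\`ag function is its graph with the jumps filled in by vertical segments. The $M_1$ distance $d(x,y)$ on $D[0,T]$ is the infimum of the uniform distance between continuous, order-preserving parametrizations of the two completed graphs, with the maximum norm on $\R^2$. It is a metric, and $d(x,y)\le\|x-y\|_T$.

\begin{lemma}[Averages of shifts]\label{lem:average}
Let $x_N\to x$ in $(D[-1,T],J_1)$. Let $\mu_N$ be probability measures on $[0,1]$ with $\mu_N([0,\delta])\to1$ for every $\delta>0$, and put
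\[
 \bar x_N(t)=\int x_N(t-s)\,\mu_N(\mathrm ds),\qquad0\le t\le T.
\]
\begin{enumerate}[label=(\alph*)]
\item If $x$ is continuous at $t\in[0,T]$, then $\bar x_N(t)\to x(t)$. If $x$ is continuous everywhere, then $\|\bar x_N-x\|_T\to0$.
\item If $x$ is continuous at $0$ and at $T$, then $d(\bar x_N,x)\to0$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_N$ be the time changes, and let $\|\cdot\|$ be the supremum norm on $[-1,T]$. Fix $\delta\in(0,1)$. For $y\in D[-1,T]$ define $H_Ny\in D[0,T]$ by
\[
 H_Ny(t)=\int y\big(\tau_N(t-(s\wedge\delta))\big)\,\mu_N(\mathrm ds).
\]
Then
\begin{equation}\label{eq:H}
 \|\bar x_N-H_Nx\|_T\le\|x_N-x\circ\tau_N\|+2\|x\|\,\mu_N((\delta,1])\longrightarrow0 .
\end{equation}
The argument $\tau_N(t-(s\wedge\delta))$ is increasing in $t$. For large $N$, it differs from $t$ by less than $2\delta$ for all $s$ and $t$. Hence $|H_Nx(t)-x(t)|\le\sup_{|u-t|<2\delta}|x(u)-x(t)|$. Since $\delta$ is arbitrary, (a) follows.

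For (b), let $0<\eta<1$. Choose a step function $y\in D[-1,T]$ with finitely many jumps and $\|x-y\|\le\eta$. As $x$ is continuous at $0$ and $T$, we can take $y$ constant near these two points. Choose $\delta\le\eta$ so that $0$, $T$ and the jump times of $y$ are more than $4\delta$ apart, and let $N$ be large as above.

If $t$ is at distance at least $2\delta$ from every jump time, then $H_Ny(t)=y(t)$. All other $t\in[0,T]$ lie in the disjoint intervals $I_u=[u-2\delta,u+2\delta]$, where $u$ runs over the jump times in $(0,T)$. For $t\in I_u$, the arguments of $y$ in $H_Ny(t)$ stay in $(u-4\delta,u+4\delta)$, where $y$ is monotone. Thus $H_Ny$ and $y$ are both monotone on $I_u$, and they agree at its endpoints.

Over $I_u$, parametrize the points $(t,z)$ of both completed graphs by $t+z$ if the jump is upward, and by $t-z$ if it is downward. This parameter is continuous and strictly increasing along each graph, and has the same range on both. Two points with the same parameter satisfy $|z-z'|=|t-t'|\le4\delta$. Outside the intervals $I_u$ the graphs coincide, so $d(H_Ny,y)\le4\delta$. Finally,
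\[
 d(\bar x_N,x)\le\|\bar x_N-H_Nx\|_T+\|H_Nx-H_Ny\|_T+4\delta+\|y-x\|_T .
\]
By \eqref{eq:H}, the upper limit of the right side is at most $6\eta$.
\end{proof}

Two standard observations will be used in both of the next sections.

\emph{Coupling.} Fix an integer $A\ge1$. Apply \eqref{eq:iid} on $[0,A+T]$ to the innovations $\varepsilon_{j-AN}$, and subtract the value at time $A$, where the limit is almost surely continuous. This shows that $U_N\Rightarrow Z_\alpha$ in $(D[-A,T],J_1)$. Skorokhod's representation theorem \cite[Theorem 6.7]{Billingsley} provides copies that converge almost surely. When studying the law of a function of $U_N|_{[-A,T]}$, we may therefore assume that
\begin{equation}\label{eq:coupling}
 U_N\to Z_\alpha\quad\text{almost surely in }(D[-A,T],J_1).
\end{equation}

\emph{Interpolation.} Let $P_N$ denote polygonal interpolation, and let $T$ be an integer. The map $P_N$ is linear and $\|P_Nx\|_T\le\|x\|_T$. Hence, if $x_N$ converges uniformly to a continuous $x$, so does $P_Nx_N$. Weak convergence in $C[0,T]$ for integer $T$ implies it for all $T$, by restriction.

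\section{Proof of the first-order limit theorem}\label{sec:first}

Consider the probability measures
\[
 \mu_N=\frac1{Q_N}\sum_{j=1}^Nb_{N,j}\,\delta_{j/N},
\]
and put $\bar U_N(t)=\int U_N(t-s)\,\mu_N(\mathrm ds)$. By \eqref{eq:shift},
\begin{equation}\label{eq:split}
 \frac{S_N}{B_NQ_N}=\big(\bar U_N-\bar U_N(0)\big)+F_N,\qquad
 F_N:=\frac1{Q_N}\sum_{j>N}b_{N,j}\Delta_{N,j}.
\end{equation}

For large $N$, each $b_{N,j}$ with $N/2<j\le N$ is at least $\e^{-\lambda_NN}\ell(N)/(2N)$. Lemma~\ref{lem:long} with $m=N$ and Theorem~\ref{thm:scale} therefore give
\[
 \E\|F_N\|_T\le CT\,\frac{\e^{-\lambda_NN}\ell(N)}{Q_N}
 \le4CT\,\frac{Q_N-Q_N(1/2)}{Q_N}\longrightarrow0 .
\]
By Slutsky's theorem, $F_N$ does not affect any of the asserted modes of convergence.

The other term in \eqref{eq:split} depends only on $U_N|_{[-1,T]}$, so we may assume \eqref{eq:coupling} with $A=1$. By Theorem~\ref{thm:scale}, $\mu_N([0,\delta])=Q_N(\delta)/Q_N\to1$ for $0<\delta\le1$. Thus Lemma~\ref{lem:average} applies to almost every path. Since $Z_\alpha$ is almost surely continuous at each fixed time, the following hold almost surely:
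\begin{itemize}
\item $\bar U_N(t)\to Z_\alpha(t)$ for each fixed $t\in[0,T]$, and in particular $\bar U_N(0)\to0$;
\item $d(\bar U_N,Z_\alpha)\to0$;
\item $\|\bar U_N-Z_2\|_T\to0$ if $\alpha=2$.
\end{itemize}
These give, in turn, the finite-dimensional convergence, the $M_1$ convergence, and the two Gaussian assertions. Theorem~\ref{thm:first} is proved.\qed

\section{Proof of the second-order limit theorem}\label{sec:second}

In this section $N\lambda_N\to\lambda<\infty$, and $T$ is a positive integer. By \eqref{eq:shift} and the definition of $L(N)$,
\[
 R_N=\frac1{\ell(N)}\sum_{j\ge1}a_jY_{N,j},\qquad
 Y_{N,j}(t):=\e^{-\lambda_Nj}\Delta_{N,j}(t)-\1_{\{j\le N\}}U_N(t).
\]
The continuous analogue of $Y_{N,j}$ is
\[
 Y_s(t):=\e^{-\lambda s}\{Z_\alpha(t-s)-Z_\alpha(-s)\}-\1_{\{s\le1\}}Z_\alpha(t),\qquad s>0.
\]
For an integer $A\ge2$, introduce the truncations
\[
 R_N^A=\frac1{\ell(N)}\sum_{N/A<j\le AN}a_jY_{N,j},\qquad
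 \cL^A(t)=\int_{1/A}^AY_s(t)\,\frac{\mathrm ds}s .
\]
We use the approximation theorem \cite[Theorem 3.2]{Billingsley} for random elements of a separable metric space. It states that $\xi_N\Rightarrow\xi$ if $\xi_N^A\Rightarrow\xi^A$ for each $A$, if $\xi^A\Rightarrow\xi$ as $A\to\infty$, and if $\lim_A\limsup_N\Pp(\operatorname{dist}(\xi_N,\xi_N^A)>\eta)=0$ for every $\eta>0$.

\subsection{Convergence of the truncated sums}\label{sec:trunc}

Assume \eqref{eq:coupling}, and fix a sample point at which it holds. Writing $j=\lceil Ns\rceil$, we have
\[
 R_N^A(t)=\int_0^A\1_{\{j>N/A\}}\,\frac{Na_j}{\ell(N)}\,Y_{N,j}(t)\dd s .
\]
The integrand is bounded uniformly in $s$, $t\in[0,T]$ and $N$. For $s>1/A$, the uniform convergence theorem gives $Na_j/\ell(N)\to1/s$.

Let $t_N\to t$ in $[0,T]$, with $Z_\alpha$ continuous at $t$. For all but countably many $s$, the path $Z_\alpha$ is also continuous at $t-s$ and $-s$, and then $Y_{N,j}(t_N)\to Y_s(t)$. Bounded convergence gives
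\[
 R_N^A(t_N)\longrightarrow\cL^A(t).
\]
Taking $t_N=t$ shows that $R_N^A\to\cL^A$ in finite-dimensional distributions. If $\alpha=2$, then $\cL^A$ is continuous and every convergent sequence $t_N$ is allowed. In that case $\|R_N^A-\cL^A\|_T\to0$ almost surely.

\subsection{The truncation error}

Let $|x|_*$ denote $|x(t)|$ for a fixed $t\in[0,T]$. If $\alpha=2$ and $\E|\varepsilon_0|^p<\infty$ for some $p>2$, we also allow $|x|_*=\|x\|_T$. We claim that in either case there is a $\rho\in(0,1)$ such that
\begin{equation}\label{eq:short}
 \E|Y_{N,j}|_*\le C(j/N)^\rho,\qquad1\le j\le N.
\end{equation}
For these $j$,
\begin{equation}\label{eq:three}
 |Y_{N,j}(t)|\le|U_N(t)-U_N(t-j/N)|+|U_N(-j/N)|+\lambda_Nj\,|U_N(t)|.
\end{equation}

For fixed $t$, Lemma~\ref{lem:moment} bounds the expectation of the right side by $C(B_j/B_N+j/N)$. Since $B_n$ is regularly varying with index $1/\alpha>1/3$, Potter's bound \cite[Theorem 1.5.6]{BGT} gives $B_j/B_N\le C(j/N)^{1/3}$. This proves \eqref{eq:short} with $\rho=1/3$.

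For the supremum norm, we have $B_N^2\sim N\E\varepsilon_0^2$. The inequalities of Doob and Marcinkiewicz--Zygmund give $\E\max_{0\le k\le n}|W_k|^p\le Cn^{p/2}$, so in particular $\E\|U_N\|_T\le C$. Each of the first two terms in \eqref{eq:three} is at most $\omega/B_N$, where
\[
 \omega=\max_{0\le k\le NT}|W_k-W_{k-j}|.
\]
Every window $[k-j,k]$ lies in one of the intervals $[(i-1)j,(i+1)j]$, with $i$ an integer and $0\le i\le NT/j$. Hence
\[
 \E\omega^p\le2^p\Big(\frac{NT}j+1\Big)\E\max_{0\le k\le2j}|W_k|^p\le CNj^{p/2-1}.
\]
This proves \eqref{eq:short} with $\rho=1/2-1/p$.

By \eqref{eq:short} and \eqref{eq:karamata}, the lags $j\le N/A$ contribute to $\E|R_N-R_N^A|_*$ at most
\[
 \frac C{N^\rho\ell(N)}\sum_{j\le N/A}\ell(j)j^{\rho-1}\longrightarrow\frac C\rho A^{-\rho}.
\]
For $j>AN$ we have $a_jY_{N,j}=b_{N,j}\Delta_{N,j}$. By Lemma~\ref{lem:long}, these lags contribute at most
\[
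 CT\,\frac{\ell(AN)}{\ell(N)}\,\frac{B_{AN}}{AB_N}\longrightarrow CTA^{1/\alpha-1}.
\]
Consequently,
\begin{equation}\label{eq:error}
 \limsup_{N\to\infty}\E|R_N-R_N^A|_*\le C\big(A^{-\rho}+A^{1/\alpha-1}\big),
\end{equation}
and the right side tends to zero as $A\to\infty$.

\subsection{Finite-dimensional convergence}\label{sec:fdd}

The stable integral is linear, and it maps convergence in $L^\alpha(\R)$ to convergence in probability \cite[Chapter 3]{ST}. Fix $t\ge0$. Then
\[
 Y_s(t)=\int_\R g_s(y)\,M_\alpha(\mathrm dy),\qquad
 g_s=\e^{-\lambda s}\1_{(-s,\,t-s]}-\1_{\{s\le1\}}\1_{(0,t]}.
\]
The Riemann sums for $\int_{1/A}^AY_s(t)\,\mathrm ds/s$ converge almost surely, because the integrand is bounded and has countably many discontinuities. The Riemann sums for $\int_{1/A}^Ag_s(y)\,\mathrm ds/s$ converge for every $y$. They are uniformly bounded and supported in $[-A,t]$, so they also converge in $L^\alpha$. Thus
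\begin{equation}\label{eq:fubini}
 \cL^A(t)=\int_\R\Big(\int_{1/A}^Ag_s(y)\,\frac{\mathrm ds}s\Big)M_\alpha(\mathrm dy).
\end{equation}

For $y>t$ we have $g_s(y)=0$. Otherwise,
\[
 g_s(y)=
 \begin{cases}
 \e^{-\lambda s}\1_{\{-y<s\le t-y\}},&y<0,\\[1mm]
 (\e^{-\lambda s}-1)\1_{\{s\le t-y\}}+\big(\1_{\{s\le t-y\}}-\1_{\{s\le1\}}\big),&0<y<t.
 \end{cases}
\]
Since $G_\lambda'(s)=\e^{-\lambda s}/s$, integration gives, for $y\ne0,t$,
\begin{align*}
 \int_0^\infty g_s(y)\,\frac{\mathrm ds}s&=K_\lambda(t,y),\\
 \int_0^\infty|g_s(y)|\,\frac{\mathrm ds}s
 &\le\log\Big(1+\frac t{|y|}\Big)\1_{\{y<0\}}+\big(\lambda t+|\log(t-y)|\big)\1_{\{0<y<t\}}.
\end{align*}
The last function is in $L^\alpha(\R)$ because $\alpha>1$. By dominated convergence, the kernel in \eqref{eq:fubini} tends to $K_\lambda(t,\cdot)$ in $L^\alpha(\R)$. Hence $\cL^A(t)\to\cL_{\alpha,\lambda}(t)$ in probability as $A\to\infty$.

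Together with Section~\ref{sec:trunc} and \eqref{eq:error}, this verifies the hypotheses of the approximation theorem for $(R_N(t_1),\dots,R_N(t_k))$. The finite-dimensional assertion of Theorem~\ref{thm:second} follows.

\subsection{Gaussian functional convergence}

Let $\alpha=2$ and $\E|\varepsilon_0|^p<\infty$ with $p>2$, so that \eqref{eq:error} holds for the supremum norm. For $A'>A$, apply Section~\ref{sec:trunc} to both truncations, using one coupling on $[-A',T]$. Fatou's lemma and \eqref{eq:error} give
\[
 \E\|\cL^A-\cL^{A'}\|_T\le\liminf_{N\to\infty}\E\|R_N^A-R_N^{A'}\|_T
 \le C\big(A^{-\rho}+A^{-1/2}\big).
\]
So $\cL^A$ converges in $L^1(\Omega;C[0,T])$. By Section~\ref{sec:fdd}, its limit is a continuous version of $\cL_{2,\lambda}$.

Section~\ref{sec:trunc} also gives $P_NR_N^A\Rightarrow\cL^A$ in $C[0,T]$. Moreover, $\|P_NR_N-P_NR_N^A\|_T\le\|R_N-R_N^A\|_T$, which is controlled by \eqref{eq:error}. The approximation theorem, now in $C[0,T]$, yields $P_NR_N\Rightarrow\cL_{2,\lambda}$. This completes the proof of Theorem~\ref{thm:second}.\qed

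\end{document}
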